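# Diversified Banker: The Minimax Regret of Adversarial Bandits under Every Communication Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of adversarial $K$-armed bandits when the availability of feedback is governed by an arbitrary known partial order on the rounds. This covers one learner with delays, as well as any team of agents communicating over a directed, time-varying or asynchronous network.

Against oblivious adversaries, the regret is the *sum* of the full-information regret and an explicit sampling term. This extends the $\sqrt{KT}+\sqrt D$ law for total delay $D$ to every communication pattern. Against adaptive adversaries, additivity fails and a different combinatorial quantity gives the answer. The two rates can differ by a factor of $\sqrt K$.

Both algorithms build on the savings mechanism of Banker-OMD (Huang et al., 2023). The adaptive rate is attained by Banker-OMD itself, once its withdrawals are routed by a diversified version of Dilworth's theorem. The oblivious rate requires a new algorithm, whose play depends affinely on half of its samples.

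## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem, a learner pulls one of $K$ arms in each of $T$ rounds, observes only that arm's loss, and competes with the best fixed arm. When observations arrive late, with total delay $D$, the worst-case regret is $\tilde\Theta(\sqrt{KT}+\sqrt D)$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). The cost of bandit feedback and the cost of delay add.

This model assumes that an observation, once delivered, is available to every later decision. Distributed systems do not work this way. A click recorded by one server is usable there at once, reaches nearby servers soon, and may never reach the others. The right description is a partial order, where $s\prec t$ means that round $t$ knows the outcome of round $s$. Counting missing observations says little about such an order: two isolated learners miss $\Theta(T^2)$ observations and still have regret $O(\sqrt{KT})$.

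The Banker-OMD framework of Huang, Dai and Huang (2023) suggests a way forward. It does not maintain one running iterate. Each round deposits a state as a *saving*, and later rounds act on mixtures of the savings available to them. This makes sense on any partial order, but its analysis multiplies the two costs, as van der Hoeven et al. (2023) pointed out. We therefore ask:

***What is the minimax regret of adversarial bandits under an arbitrary communication pattern, and do the costs of bandit feedback and of delay still add?***

### 1.1 Our Contribution

Call a set of rounds *$k$-sparse* if each member sees fewer than $k$ other members. Let $w_k$ be the largest size of such a set, and put

$$
\Gamma_k=\max_{S_1,S_2,\dots\text{ disjoint and }k\text{-sparse}}\Big(\sum_j|S_j|^2\Big)^{1/2},
\qquad
\Lambda_K=\max_{k\ge K}\;w_k\sqrt{K/k}. \tag{1}
$$

We prove that, for **every** known partial order and every $K\ge2$,

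$$
\mathfrak R^{\rm obl}=\tilde\Theta(\Gamma_1+\Lambda_K)\quad\text{(Theorem 5.2)},
\qquad
\mathfrak R^{\rm ada}=\tilde\Theta(\Gamma_K)\quad\text{(Theorem 4.3)}.
$$

These are the minimax regrets against oblivious and adaptive adversaries. Up to logarithms, $\Gamma_1$ is the full-information regret of the order. The term $\Lambda_K$ is the regret forced by an i.i.d. bandit instance placed on one sparse set. The first formula says that an oblivious adversary gains nothing by combining these two obstacles. The second shows that an adaptive adversary can.

For $N$ agents playing $\tau$ steps each, the formulas give the following regret per agent, up to logarithms. Sections 7 and 8 state the parameter ranges.

| Communication | Oblivious | Adaptive |
|---|---|---|
| Synchronization every $h\ge K$ steps | $\sqrt\tau+\sqrt{Kh}+\sqrt{K\tau/N}$ | $\sqrt{K\tau}$ |
| Large ring | $\sqrt\tau+\sqrt K$ | $K^{1/4}\sqrt\tau$ |
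| Large $d$-dimensional torus | $\sqrt\tau+K^{1/(d+1)}$ | $K^{1/(2d+2)}\sqrt\tau$ |

### 1.2 Related Work

The closest work is by Gatmiry and Schneider (2024). They introduced known *temporal feedback graphs* and solved the transitive case under full information, with a lower bound for two actions. Our model is the bandit version of that case. Our bound $\Omega(\Gamma_1)$ follows their independent-set construction. Our bound $\Omega(\Lambda_K)$ combines their neighborhood construction with the argument of Auer et al. (2002).

Splitting an order into chains and running one bandit algorithm on each, in the spirit of Joulani et al. (2013), gives $\tilde O(\sqrt K\,\Gamma_1)$. This can exceed both of our rates by a factor of $\sqrt K$.

For one delayed learner, additive bounds were developed by Cesa-Bianchi et al. (2019), Thune et al. (2019), Zimmert and Seldin (2020) and van der Hoeven et al. (2023). Hsieh et al. (2022) treat agent-dependent delays with gradient feedback, and Patel et al. (2023) treat convex bandits with periodic synchronization.

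Cooperative MABs have mostly been studied on fixed graphs. There, agents either share a loss vector (Cesa-Bianchi et al., 2019) or are charged the network's average loss (Qiu et al., 2026). In our model each decision has its own loss vector and is charged that loss. To our knowledge, no earlier work characterizes adversarial bandit regret on general partial orders.

## 2 Problem Setup: Adversarial MAB on a Causal Order

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\iota=\log_2(2KT)$. The symbol $O$ hides absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\iota$. The all-ones vector is $\mathbf 1$.

A *causal order* is a strict partial order $\prec$ on $[T]$ such that $s\prec t$ implies $s<t$. It is known in advance. Every fixed communication schedule defines one: put $s\prec t$ if a sequence of messages can carry the outcome of decision $s$ to decision $t$.

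Round $t$ has a loss vector $l_t\in[0,1]^K$, where $K\ge2$. The learner chooses $A_t\in[K]$ using fresh random coins and the *records* of the rounds $s\prec t$. The record of $s$ consists of its coins, $A_s$ and $l_{s,A_s}$. An *oblivious* adversary fixes all losses beforehand. An *adaptive* adversary chooses $l_t$ as a function of $A_1,\dots,A_{t-1}$.

**Definition 2.1.** The pseudo-regret is

$$
\max_{i\in[K]}\mathbb E\sum_{t=1}^T(l_{t,A_t}-l_{t,i}).
$$

Its minimax values against the two kinds of adversary are $\mathfrak R^{\rm obl}$ and $\mathfrak R^{\rm ada}$.

**Definition 2.2.** For an integer $k\ge1$, a set $S\subseteq[T]$ is *$k$-sparse* if $|\{s\in S:s\prec t\}|<k$ for every $t\in S$. Let $w_k(Q)$ be the largest size of a $k$-sparse subset of $Q$, let $w_k=w_k([T])$, and define $\Gamma_k$ and $\Lambda_K$ by (1).

The $1$-sparse sets are the antichains, so $w_1$ is the width of the order.

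## 3 Vanilla Banker-OMD Framework

We recall Banker-OMD with negative entropy and constant action scale $1/\eta$, on a set $Q$ of $n$ rounds.

A *routing matrix* is a nonnegative matrix $P\in\mathbb R^{Q\times Q}$ whose row and column sums are at most $1$, with $P_{ts}=0$ unless $s\prec t$. Round $t$ withdraws the fraction $P_{ts}$ of the saving of round $s$. Following Huang et al. (2023), we define the *investment*, the *remaining saving* and the *total investment* by

$$
b_t=1-\sum_sP_{ts},\qquad v_s=1-\sum_tP_{ts},\qquad B=\sum_tb_t=\sum_sv_s .
$$

> **Algorithm 1: Banker-OMD with routing $P$.** For each $t\in Q$:
> 1. Set $\theta_t=\sum_sP_{ts}\theta_s^+$ and draw $A_t\sim x_t$, where $x_{t,i}\propto e^{\theta_{t,i}}$.
> 2. Set $\hat l_{t,i}=l_{t,i}\mathbb 1[A_t=i]/x_{t,i}$ and save $\theta_t^+=\theta_t-\eta\hat l_t$.

We use the banker's accounting in the following form. It is proved by summing its hypothesis over $t$.

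**Lemma 3.1 (Ledger).** Suppose that real numbers satisfy $f_t\le b_tf_0+\sum_sP_{ts}f_s^++e$ for all $t\in Q$. Then

$$
\sum_t(f_t^+-f_t)\ \ge\ \sum_sv_s(f_s^+-f_0)-ne .
$$

If every hypothesis is an equality, so is the conclusion.

Constant scales suffice because the rounds can be split into a few homogeneous parts. We run a separate copy of the algorithm on each.

**Lemma 3.2 (Peeling).** For every $k$, the set $[T]$ has a partition into at most $\iota$ parts $Q$ with $\sum_Q|Q|\,w_k(Q)\le2\Gamma_k^2$.

The original analysis bounds the regret of Algorithm 1 by $O(B\ln K/\eta+\eta Kn)$. The factor $K$ appears because each round pays the full variance of its estimator as an *immediate cost*.

## 4 Diversified Banker for Adaptive Adversaries

### 4.1 Spreading Each Withdrawal

A round that withdraws equally from $K$ savings should reduce their variance by a factor of $K$. The next lemma bounds the investment needed to enforce this. For $k=1$, it is Fulkerson's (1956) matching form of Dilworth's theorem.

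**Lemma 4.1 (Diversified routing).** For every $Q$ and $k$, there is a routing matrix with entries in $\{0,1/k\}$ and $B\le w_k(Q)$.

### 4.2 Paying Immediate Costs after Merging

The merged savings were sampled from different distributions, and an adaptive adversary can correlate them. We therefore merge them one at a time, in chronological order. The noise of the $j$-th saving then enters with weight $1/j$. Any mismatch between its sampling distribution and the running mixture is paid by the slack in Jensen's inequality, which the original analysis discards.

Let $\Phi(\theta)=\ln\big(\frac1K\sum_ie^{\theta_i}\big)$.

**Lemma 4.2 (Merging).** If the entries of $P$ lie in $\{0,1/K\}$, then against any adaptive adversary,

$$
\mathbb E\,\Phi(\theta_t)\le\sum_sP_{ts}\,\mathbb E\big[\Phi(\theta_s)-\eta\langle x_s,l_s\rangle\big]+\eta^2\Big(\frac58+\frac{\ln K}2\Big).
$$

*Diversified Banker* takes the partition of Lemma 3.2 and the routing of Lemma 4.1, both with $k=K$. On each part $Q$ it runs Algorithm 1 with $\eta=\sqrt{w_K(Q)/|Q|}$.

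**Theorem 4.3 (Adaptive adversaries).** For every causal order and every $K\ge2$,

$$
\frac{\Gamma_K}{85}\ \le\ \mathfrak R^{\rm ada}\ \le\ 6\sqrt\iota\,(\ln K)\,\Gamma_K .
$$

Diversified Banker attains the upper bound.

For the lower bound, the adversary hides a random sign behind each arm on each sparse set. It withdraws that sign from every round that could have learned it.

## 5 Audited Banker for Oblivious Adversaries

An oblivious adversary cannot withdraw what the learner discovers. We now exploit this.

Fix a part $Q$ from Lemma 3.2 with $k=1$. Put $n=|Q|$ and $R=\sqrt2\,\Gamma_1+\Lambda_K\ge1$. If $n\le R$, we play arbitrarily on $Q$. Otherwise the target regret per round is $\mu=R/n\in[1/T,1)$, and

$$
w_1(Q)\le\mu R,\qquad w_{K4^j}(Q)\le2^jR\quad(j\ge0). \tag{2}
$$

### 5.1 Routing at All Scales

Routing along chains is cheap but does not reduce variance. Highly diversified routing reduces variance but is expensive. We mix all the routings allowed by (2), giving the $j$-th a weight of order $\mu2^{-j}$.

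The influence of round $s$ on round $t$ is the $(t,s)$ entry of $G=\sum_{m\ge1}P^m$. By transitivity, it vanishes unless $s\prec t$.

**Lemma 5.1 (Multiscale routing).** There is a routing matrix with $B\le\iota\mu R$ and a decomposition $G=G^{\rm near}+G^{\rm far}$ into nonnegative matrices such that, for all $t$,

$$
\sum_sG^{\rm near}_{ts}\le\frac2\mu,\qquad
\max_sG^{\rm far}_{ts}\le\frac8{\mu K},\qquad
\sum_s(G^{\rm far}_{ts})^2\le\frac{16\iota^2}{\mu^2K}.
$$

### 5.2 High-Level Design Ideas

**Idealized Setting (uniform exploration is free).** Take $\eta\approx\mu$. By Lemma 5.1, each round can estimate the full-information state $\eta\sum_sG_{ts}l_s$ within an additive constant. This determines the exponential weights within a constant factor. That is not enough to play them, because exponentiation turns constant noise into constant bias, and we can afford only $\mu$ per round.

We therefore split the samples in two. The first sample is used for *audits*. It maintains a coarse score for each arm, which changes only when the unrecorded *balance* has become large. The second sample drives a bet proportional to that balance. The bet is affine in the observations, so its conditional mean is exactly its noiseless value. Its profit pays for the coarseness of the scores.

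**Actual Setting.** Poor arms must be sampled rarely. As with the log-barrier regularizer (see Wei and Luo, 2018), we let an arm's stake decay like the reciprocal of its deficit. The noise collected during a poor spell could then corrupt the arm's estimate after it recovers. To prevent this, each arm keeps a separate balance for every sampling rate and uses only the current one.

### 5.3 Formal Algorithm

Set $\varepsilon=1/100$, $\eta=10^{-4}\mu/\iota^2$ and $M=\lceil\log_{1+\varepsilon}T\rceil$. For each integer $j\ge-M$, define a *stake*, a *unit* and an *opening balance*:

$$
c_j=\frac{(1+\varepsilon)^j}K,\qquad
u_j=\max\{1,(1+\varepsilon)^{-j}\},\qquad
o_j=\begin{cases}3u_j,&j\le0,\\-3,&j>0.\end{cases}
$$

Cut the real line into consecutive left-open, right-closed intervals called *levels*, indexed from left to right by $j\ge-M$. Level $0$ is $(-2,0]$, each level $j>-M$ has length $2u_j$, and level $-M$ is the remaining half-line. Let $c(z)$ be the stake of the level containing $z$.

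> **Algorithm 2: Audited Banker.** Take $P$ from Lemma 5.1. For each $t\in Q$:
>
> 1. **Withdraw.** Set the scores $z_t=\sum_sP_{ts}z_s^+\in\mathbb R^K$. Let $\lambda_t$ be the least $\lambda\ge0$ with $\sum_ic(z_{t,i}-\lambda)\le3$. Let $j_{t,i}$ be the level of $z_{t,i}-\lambda_t$, and write $c_{t,i},u_{t,i},o_{t,i}$ for its parameters. Put $q_{t,i}=c_{t,i}/\sum_ac_{t,a}$.
>
> 2. **Estimate each current balance twice.** With sums over those $s\in Q$ for which $s\prec t$ and $j_{s,i}=j_{t,i}$, set
> $$
> \tilde\rho_{t,i}=o_{t,i}+\sum_s\big(\eta G^{\rm far}_{ts}\hat r^{(1)}_{s,i}-G_{ts}\delta_{s,i}\big),\qquad
> \hat\rho_{t,i}=o_{t,i}+\sum_sG_{ts}\big(\eta\hat r^{(2)}_{s,i}-\delta_{s,i}\big).
> $$
>
> 3. **Audit.** Set $\delta_{t,i}=u_{t,i}\operatorname{sign}(\tilde\rho_{t,i})\,\mathbb 1[|\tilde\rho_{t,i}|\ge2u_{t,i}]$ and save $z_t^+=z_t-\lambda_t\mathbf 1+\delta_t$.
>
> 4. **Bet.** Set $m_{t,i}=2\varepsilon c_{t,i}\hat\rho_{t,i}/u_{t,i}$ and $x_t=m_t+(1-\sum_im_{t,i})\,q_t$.
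>
> 5. **Play.** Draw $\kappa_t$ uniformly from $\{1,2,3\}$. If $\kappa_t=3$ and $x_t\ge0$, draw $A_t\sim x_t$. Otherwise draw $A_t\sim q_t$.
>
> 6. **Record.** For $a\in\{1,2\}$, set
> $$
> \hat r^{(a)}_{t,i}=3\cdot\mathbb 1[\kappa_t=a]\,(1-l_{t,A_t})\Big(\frac{\mathbb 1[A_t=i]}{q_{t,i}}-1\Big).
> $$

The minimum in Step 1 exists because $c$ is nondecreasing and left-continuous, with $c(0)=1/K$.

**Theorem 5.2 (Main Theorem: oblivious adversaries).** There is an absolute constant $C$ such that, for every causal order and every $K\ge2$,

$$
\frac{\Gamma_1+\Lambda_K}{85}\ \le\ \mathfrak R^{\rm obl}\ \le\ C\iota^5(\Gamma_1+\Lambda_K).
$$

Audited Banker attains the upper bound.

**Remark 5.3.** The full-information minimax regret is $\tilde\Theta(\Gamma_1)$. The lower bound in Appendix D.1 with $k=1$ holds under full information. For the upper bound, split each part from Lemma 3.2 into $w_1(Q)$ chains and run exponential weights on each chain.

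## 6 Application 0: Delayed Adversarial MAB

Let $D$ count the pairs $s<t$ with $s\not\prec t$. For one learner with delays $d_s$, the order is $s\prec t\iff s+d_s<t$, so $D\le\sum_sd_s$.

A $K$-sparse set $S$ contains at most $(K-1)|S|$ comparable pairs. If it contains $D_S$ incomparable pairs, then $|S|^2\le2K|S|+2D_S$. Summing over disjoint sets gives $\Gamma_K^2\le2(KT+D)$.

**Corollary 6.1.** Diversified Banker has regret $\tilde O(\sqrt{KT}+\sqrt D)$ on every causal order.

Thus, for known delays, rerouting the savings removes the factor $\sqrt K$ from the delay term of Huang et al. (2023).

## 7 Application I: Periodic Synchronization

Let $N$ agents play $\tau$ steps each, so that $T=N\tau$. They pool their records every $h$ steps, where $h\ge K$ divides $\tau$.

**Corollary 7.1.**

$$
\mathfrak R^{\rm obl}/N=\tilde\Theta\big(\sqrt\tau+\sqrt{Kh}+\sqrt{K\tau/N}\big),\qquad
\mathfrak R^{\rm ada}/N=\tilde\Theta\big(\sqrt{K\tau}\big).
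$$

*Proof.* Always $\Gamma_k^2\le Tw_k$. Here $w_k\le Nk$, since each agent's rounds form a chain. Single steps are antichains, and $K$ consecutive steps within one period form a $K$-sparse set. Hence $\Gamma_1=N\sqrt\tau$ and $\Gamma_K=\Theta(N\sqrt{K\tau})$.

A $k$-sparse set has fewer than $k$ members before the last period that it meets. Therefore $w_k\le N\min\{k,h\}+\min\{k,T\}$, which gives $\Lambda_K\le N\sqrt{Kh}+\sqrt{KT}$. The choices $k=h$ and $k=T$ show that $\Lambda_K$ is at least each of these two terms. ∎

With $N\ge K$ agents and at least $K$ periods, bandit feedback costs only logarithmic factors against an oblivious adversary. Against an adaptive adversary, the same communication does not improve on isolated play.

This gap of $\sqrt K$ is the largest possible, up to logarithms. A $K$-sparse set splits into $K$ antichains, so $\Gamma_K\le\sqrt K\,\Gamma_1$ on every order.

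## 8 Application II: Agents on a Grid

Place $N$ agents on a $d$-dimensional torus of side at least $\tau$, and let each play $\tau$ steps. Records travel at unit speed in the $\ell_\infty$ distance. Constants in this section may depend on $d$.

**Corollary 8.1.** If $K\le\tau^{d+1}$, then

$$
\mathfrak R^{\rm obl}/N=\tilde\Theta\big(\sqrt\tau+K^{1/(d+1)}\big),\qquad
\mathfrak R^{\rm ada}/N=\tilde\Theta\big(K^{1/(2d+2)}\sqrt\tau\big).
$$

*Proof.* As before, $\Gamma_1=N\sqrt\tau$. We claim that $w_k\le3Nh$ for $h=\lceil k^{1/(d+1)}\rceil$. This is trivial if $h>\tau$. Otherwise, cut the torus into at most $N/h^d$ boxes with sides between $h$ and $2h$. In each box, a $k$-sparse set has fewer than $k$ members that are at least $2h$ steps older than its latest member there. Thus $w_k\le2hN+kN/h^d\le3Nh$.

Conversely, any $\max\{1,\lfloor K^{1/(d+1)}/2\rfloor\}$ consecutive steps form a $K$-sparse set. Since $1/(d+1)\le1/2$, we obtain $\Lambda_K=\Theta(NK^{1/(d+1)})$ and $\Gamma_K^2=\Theta(N^2\tau K^{1/(d+1)})$. ∎

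## 9 Conclusion and Future Directions

The sparse sets of a causal order determine its bandit regret up to logarithms. The costs of bandit feedback and of delay always add against oblivious adversaries, and they can multiply against adaptive ones.

Our algorithms need the order in advance, unlike the single-learner algorithms for unknown delays. Determining the price of an unknown order is a natural next step. We have also not optimized the logarithmic factors or the message sizes, and we do not treat linear bandits.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. AMS*, 1956.
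- K. Gatmiry, J. Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571, 2024.
- D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. *JMLR*, 2022.
- J. Huang, Y. Dai, L. Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. *ICML*, 2023.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.
- H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
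- T. Thune, N. Cesa-Bianchi, Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

# Supplementary Materials

Throughout, $\mathcal F_t$ is generated by all the coins of rounds $1,\dots,t$.

## A Technical Details for Routing

### A.1 Proof of Lemma 3.2

Repeatedly remove a largest $k$-sparse subset of the remaining rounds. Let $Q_j$ be the union of the removed sets with size in $[2^j,2^{j+1})$. At most $1+\log_2T\le\iota$ of these parts are nonempty.

When the first set of $Q_j$ was removed, all of $Q_j$ was still present. Hence $w_k(Q_j)<2^{j+1}\le2|S|$ for every removed set $S\subseteq Q_j$. Therefore

$$
\sum_j|Q_j|\,w_k(Q_j)\le2\sum_S|S|^2\le2\Gamma_k^2 .\qquad∎
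$$

### A.2 Proof of Lemma 4.1

Build a network with a left and a right copy of $Q$. Join the source to each left vertex with capacity $k$, and each right vertex to the sink with capacity $k$. Join left $t$ to right $s$ with capacity $1$ whenever $s\prec t$.

Consider a cut whose source side contains the left vertices $X$ and the right vertices $Y$. Let $e_t$ count the predecessors of $t$ in $Q\setminus Y$, and let $X'=\{t\in X:e_t<k\}$. The capacity of the cut is

$$
k(n-|X|)+k|Y|+\sum_{t\in X}e_t\ \ge\ k(n-|X'|+|Y|)\ \ge\ k(n-|X'\setminus Y|).
$$

The set $X'\setminus Y$ is $k$-sparse. By the max-flow min-cut theorem, there is an integral flow of value at least $k(n-w_k(Q))$. Divide its values on the middle edges by $k$ to obtain $P$. Then $B=n-\sum_{t,s}P_{ts}\le w_k(Q)$. ∎

### A.3 Proof of Lemma 5.1

Let $J=\lceil\log_2(1/\mu)\rceil$, so that $2\le J+1\le\iota$. Let $F$ be the matrix of Lemma 4.1 for $k=1$. For $0\le j<J$, let $P^{(j)}$ be the matrix for $k=K4^j$, and let $P^{(J)}=0$.

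By (2) and $n\le2^JR$, the total investment of $F$ is at most $\mu R$, and that of $P^{(j)}$ is at most $2^jR$. Put

$$
\pi_j=\mu2^{-j-1},\qquad \pi=\sum_{j=0}^J\pi_j\le1,\qquad P=(1-\pi)F+\sum_{j=0}^J\pi_jP^{(j)} .
$$

Total investment is affine in the matrix. Hence $B\le\mu R+(J+1)\mu R/2\le\iota\mu R$.

For $0\le j\le J$, define

$$
W_j=(1-\pi)F+\sum_{i<j}\pi_iP^{(i)},\qquad G_j=(I-W_j)^{-1}=\sum_{m\ge0}W_j^m .
$$

The row and column sums of $W_j$ are at most $1-\pi_j$, so those of $G_j$ are at most $1/\pi_j$. Since $W_J=P$, we may take $G^{\rm near}=G_0-I$ and $G^{\rm far}=G_J-G_0$. The bound on $G^{\rm near}$ follows.

For $j<J$, the resolvent identity gives

$$
G_{j+1}-G_j=\pi_j\,G_{j+1}P^{(j)}G_j\ \ge\ 0 .
$$

Use the row sums of $G_{j+1}$, the largest entry of $P^{(j)}$ and the column sums of $G_j$. Each entry of the difference is then at most

$$
\pi_j\cdot\frac1{\pi_{j+1}}\cdot\frac1{K4^j}\cdot\frac1{\pi_j}=\frac{2^{2-j}}{\mu K}.
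$$

Its row sums are at most $1/\pi_{j+1}=2^{j+2}/\mu$. Each of its rows therefore has Euclidean norm at most $4/(\mu\sqrt K)$. Summing over $j<J$ proves both bounds on $G^{\rm far}$. ∎

## B Technical Details for Diversified Banker

### B.1 Proof of Lemma 4.2

The vector $\theta_t$ is the average of $K$ vectors. List first $Kb_t$ zero vectors, and then the savings $\theta_s^+$ with $P_{ts}=1/K$, in increasing order of $s$. Let $\Theta_j$ be the average of the first $j$ vectors, with $\Theta_0=0$. Then $\Phi(\Theta_j)=0$ for $j\le Kb_t$.

Suppose that position $j$ holds $\theta_s^+$. Put

$$
\bar\Theta=\frac{(j-1)\Theta_{j-1}+\theta_s}j,\qquad p=\nabla\Phi(\bar\Theta),\qquad \Delta=\tfrac12\|p-x_s\|_1 .
$$

These quantities and $l_s$ are $\mathcal F_{s-1}$-measurable, and $\Theta_j=\bar\Theta-\eta\hat l_s/j$.

For every $\theta$,

$$
\Phi(\theta)=\langle p,\theta\rangle-\mathrm{KL}(p\,\|\,\mathbf 1/K)+\mathrm{KL}(p\,\|\,\nabla\Phi(\theta)).
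$$

Apply this identity at $\bar\Theta$, $\Theta_{j-1}$ and $\theta_s$. Pinsker's inequality then gives

$$
j\Phi(\bar\Theta)\le(j-1)\Phi(\Theta_{j-1})+\Phi(\theta_s)-2\Delta^2. \tag{3}
$$

Let $p'_i=\min\{p_i,x_{s,i}\}$. Since $\hat l_s\ge0$,

$$
\Phi(\Theta_j)-\Phi(\bar\Theta)\le\sum_ip_i\big(e^{-\eta\hat l_{s,i}/j}-1\big)
\le\sum_ip'_i\Big(-\frac{\eta\hat l_{s,i}}j+\frac{\eta^2\hat l_{s,i}^2}{2j^2}\Big).
$$

We have $\langle p',l_s\rangle\ge\langle x_s,l_s\rangle-\Delta$ and $p'_i\,\mathbb E[\hat l_{s,i}^2\mid\mathcal F_{s-1}]\le1$. Combining these facts with (3) and $\eta\Delta-2\Delta^2\le\eta^2/8$ yields

$$
\mathbb E[j\Phi(\Theta_j)]\le\mathbb E\big[(j-1)\Phi(\Theta_{j-1})+\Phi(\theta_s)-\eta\langle x_s,l_s\rangle\big]+\frac{\eta^2}8+\frac{\eta^2K}{2j}.
$$

Sum over $j$, divide by $K$, and use $\sum_{j\le K}1/j\le1+\ln K$. ∎

### B.2 Proof of the Upper Bound in Theorem 4.3

Fix a part $Q$ and an arm $i$. Define

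$$
f_0=0,\qquad f_t=\mathbb E[\Phi(\theta_t)-\theta_{t,i}],\qquad f_t^+=f_t-\eta\,\mathbb E[\langle x_t,l_t\rangle-l_{t,i}].
$$

Unbiasedness gives $\mathbb E\theta_{t,i}=\sum_sP_{ts}\,\mathbb E[\theta_{s,i}-\eta l_{s,i}]$. Together with Lemma 4.2, this verifies the hypothesis of Lemma 3.1 with $e=\eta^2(5/8+\tfrac12\ln K)$.

Since $f_s^+\ge-\ln K-\eta$ and $B\le w_K(Q)\le n$, the regret on $Q$ against arm $i$ is at most

$$
\frac{B\ln K}\eta+B+\eta n\Big(\frac58+\frac{\ln K}2\Big)\le4\ln K\sqrt{n\,w_K(Q)}.
$$

Sum over the parts, using Cauchy–Schwarz and Lemma 3.2. ∎

## C Technical Details for Audited Banker

Fix a part $Q$ with $n>R$, so that $T\ge2$. Only the levels in $\mathcal J=\{j\ge-M:c_j\le3\}$ occur as $j_{t,i}$, and $|\mathcal J|\le102\iota$. Step 1 ensures

$$
q_{t,i}\ge\frac{c_{t,i}}3\ge\frac1{3Ku_{t,i}}. \tag{4}
$$

### C.1 The True Balances

Generate $A_t$ by inverse transform from a uniform variable $\omega_t$, with all the $\kappa_t$ and $\omega_t$ independent. Let $\mathcal A$ be the $\sigma$-algebra generated by the variables $\mathbb 1[\kappa_t=1]$ and $\omega_t\mathbb 1[\kappa_t=1]$ for $t\in Q$.

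The losses are fixed in advance. By induction, therefore, the quantities $z_t,\lambda_t,j_{t,i},q_t,\delta_t,\hat r^{(1)}_t$ are $\mathcal A$-measurable. So are

$$
r_{t,i}=\langle q_t,l_t\rangle-l_{t,i},\qquad \bar r_t=\tfrac32\,\mathbb 1[\kappa_t\ne1]\,r_t .
$$

This is the only place where we use obliviousness. Direct calculation gives, for $a\in\{1,2\}$,

$$
\mathbb E[\hat r_t^{(a)}\mid\mathcal F_{t-1}]=\mathbb E[\bar r_t\mid\mathcal F_{t-1}]=r_t,\qquad
\mathbb E[\hat r_t^{(2)}\mid\mathcal A]=\bar r_t,\qquad
\sum_ic_{t,i}\bar r_{t,i}=0. \tag{5}
$$

For each arm $i$ and level $j\in\mathcal J$, define the true balance before and after round $t$:

$$
\rho_t^{ij}=o_j+\sum_sG_{ts}\mathbb 1[j_{s,i}=j](\eta\bar r_{s,i}-\delta_{s,i}),\qquad
\rho_t^{ij+}=\rho_t^{ij}+\mathbb 1[j_{t,i}=j](\eta\bar r_{t,i}-\delta_{t,i}).
$$

Let $(0,o)$ be the state with zero scores and the opening balances. Since $G=P(I+G)$,

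$$
(z_t,\rho_t)=b_t\,(0,o)+\sum_sP_{ts}\,(z_s^+,\rho_s^+). \tag{6}
$$

The bet $m_t$ is affine in the estimates $\hat r^{(2)}_s$, with $\mathcal A$-measurable coefficients. Hence (5) gives

$$
\bar m_{t,i}:=\mathbb E[m_{t,i}\mid\mathcal A]=2\varepsilon c_j\rho_t^{ij}/u_j,\qquad\text{where } j=j_{t,i}. \tag{7}
$$

### C.2 Bound for Estimation Errors

Let $\mathcal E$ be the event that, for all $t\in Q$, $i\in[K]$, $j\in\mathcal J$ and $a\in\{1,2\}$,

$$
\Big|\eta\sum_sG^{\rm far}_{ts}\,\mathbb 1[j_{s,i}=j]\,(\hat r^{(a)}_{s,i}-\bar r_{s,i})\Big|\le\frac{u_j}2. \tag{8}
$$

**Lemma C.1.** $\mathbb P(\mathcal E^c)\le(KT)^{-2}$.

*Proof.* We use Freedman's (1975) inequality. If martingale differences are bounded in absolute value by $b$, and their conditional variances always sum to at most $V$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\big(-x^2/(2(V+bx))\big)$.

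The level $j_{s,i}$ is $\mathcal F_{s-1}$-measurable, so the summands in (8) are martingale differences by (5). When $j_{s,i}=j$, inequality (4) gives

$$
|\hat r^{(a)}_{s,i}|\le9Ku_j,\qquad \mathbb E[(\hat r^{(a)}_{s,i})^2\mid\mathcal F_{s-1}]\le9Ku_j .
$$

Thus $\hat r^{(a)}_{s,i}-\bar r_{s,i}$ is bounded by $10Ku_j$ and has conditional variance at most $20Ku_j$. By Lemma 5.1, we may take

$$
b=80u_j\,\eta/\mu,\qquad V=320\,\iota^2u_j(\eta/\mu)^2 .
$$

With $x=u_j/2$, the failure probability is at most $2e^{-31\iota^2}$. A union bound over at most $204\,\iota KT$ choices finishes the proof. ∎

**Lemma C.2.** On $\mathcal E$, the following hold in every round $t$.

1. For all $i$ and $j$, both $|\rho_t^{ij}|$ and $|\rho_t^{ij+}|$ are at most $3u_j$.
2. If $\delta_{t,i}\ne0$ and $j=j_{t,i}$, then $\rho_t^{ij}+\eta\bar r_{t,i}$ has the sign of $\delta_{t,i}$ and absolute value at least $u_j$.
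3. The vector $x_t$ is a probability distribution.

*Proof.* We prove the first two claims by induction on $t$. By (6), $|\rho_t^{ij}|\le3u_j$. Only the balance at level $j=j_{t,i}$ changes in round $t$. Put $\rho'=\rho_t^{ij}+\eta\bar r_{t,i}$. Then $|\rho'|\le4u_j$, and (8) with Lemma 5.1 gives

$$
|\tilde\rho_{t,i}-\rho'|\le\frac{u_j}2+\frac32\eta\Big(\frac2\mu+1\Big)\le u_j .
$$

If $|\tilde\rho_{t,i}|<2u_j$, then $\delta_{t,i}=0$ and $|\rho'|\le3u_j$. Otherwise $\rho'$ has the sign of $\tilde\rho_{t,i}$ and $u_j\le|\rho'|\le4u_j$, so $|\rho'-\delta_{t,i}|\le3u_j$.

For the third claim, isolate the only potentially large part of $\hat\rho_{t,i}$:

$$
X_i=3\eta\sum_sG^{\rm near}_{ts}\,\mathbb 1[j_{s,i}=j_{t,i},\ \kappa_s=2,\ A_s=i]\,\frac{1-l_{s,i}}{q_{s,i}}\ \ge\ 0 .
$$

The rest of $\hat r^{(2)}_{s,i}-\bar r_{s,i}$ has absolute value at most $9/2$. The first claim and (8) therefore give

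$$
|\hat\rho_{t,i}-X_i|\le3u_{t,i}+\tfrac12u_{t,i}+9\eta/\mu\le4u_{t,i}.
$$

A round $s$ contributes to $X_i$ only for $i=A_s$, and only when $c_{t,i}=c_{s,i}\le3q_{s,i}$. Hence $\sum_ic_{t,i}X_i\le18\eta/\mu\le1$. It follows that

$$
m_{t,i}\ge-24\varepsilon q_{t,i},\qquad \sum_im_{t,i}\le26\varepsilon .
$$

Thus $x_{t,i}\ge(1-50\varepsilon)q_{t,i}\ge0$. The coordinates of $x_t$ sum to $1$ by construction. ∎

### C.3 The Bets Pay for the Audits

**Lemma C.3.** On $\mathcal E$, every arm $i$ satisfies

$$
Y_i:=\sum_{t\in Q}\Big(\bar r_{t,i}-\frac13\langle\bar m_t,\bar r_t\rangle\Big)\le O(\iota B/\eta)+\eta n .
$$

*Proof.* We apply the ledger twice, once to the comparator and once to a potential.

**Range of the scores.** An audit at level $j$ moves a score by at most $u_j$, so the score ends in the same level or an adjacent one. All saved scores are therefore at most $Z:=2\max\mathcal J+2=O(\iota)$. By (6), so are all withdrawn scores. Nonpositive scores have total stake at most $1$, so $\lambda_t\le Z$.

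**The comparator.** Evaluate the affine function $f=z_i+\sum_{j\in\mathcal J}(\rho^{ij}-o_j)$ at the opening, withdrawn and saved states. Then $f_0=0$ and $f_t^+-f_t=\eta\bar r_{t,i}-\lambda_t$.

By Lemma C.2, $\rho_t^{ij+}-o_j$ is at most $0$ for $j\le0$, and at most $6$ for $j>0$. Hence

$$
f_t^+\le z_{t,i}^++6|\mathcal J|\le O(\iota). \tag{9}
$$

By (6) and the equality case of Lemma 3.1,

$$
\eta\sum_t\bar r_{t,i}\le\sum_t\lambda_t+O(\iota B). \tag{10}
$$

A round decreases $f$ by at most $Z+1$, so induction gives $f_t^+\ge-(Z+1)t$. Together with (9), this shows that $z_{t,i}^+\ge-O(\iota T)$ for every arm.

**The potential.** Let $\phi(z)=\int_0^zc(y)\,dy$ and $\psi(y)=y+\varepsilon y^2$. Define the convex function

$$
U(z,\rho)=\sum_{i=1}^K\Big(\phi(z_i)+\sum_{j\in\mathcal J}c_ju_j\,\psi(\rho^{ij}/u_j)\Big).
$$

Write $U_0$, $U_t$ and $U_t^+$ for its values at the opening, withdrawn and saved states. We pass from $U_t$ to $U_t^+$ in three moves.

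*(a) Subtract $\lambda_t$ from every score.* The total stake exceeds $3$ for every smaller shift. So $U$ decreases by at least $3\lambda_t$.

*(b) Add $\eta\bar r_{t,i}$ to the current balance of each arm.* By (5) and (7), the change in $U$ is

$$
\eta\sum_ic_{t,i}\bar r_{t,i}+\eta\langle\bar m_t,\bar r_t\rangle+\varepsilon\eta^2\sum_i\frac{c_{t,i}\bar r_{t,i}^2}{u_{t,i}}
\ \le\ \eta\langle\bar m_t,\bar r_t\rangle+\eta^2 .
$$

*(c) Transfer $\delta_{t,i}$ from the balance to the score.* Suppose that $\delta_{t,i}=\sigma u_j$, where $\sigma=\pm1$ and $j=j_{t,i}$. Adjacent stakes differ by the factor $1+\varepsilon$, so $\phi$ changes by at most $c_ju_j(\sigma+\varepsilon)$. Let $y$ be the balance after move (b), divided by $u_j$. Lemma C.2 gives $\sigma y\ge1$, and hence

$$
\psi(y-\sigma)-\psi(y)=-\sigma-\varepsilon(2\sigma y-1)\le-\sigma-\varepsilon .
$$

So this move does not increase $U$.

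Adding the three moves gives

$$
U_t^+-U_t\le-3\lambda_t+\eta\langle\bar m_t,\bar r_t\rangle+\eta^2 . \tag{11}
$$

**Lower bound on the potential.** We show that $U_t^+-U_0\ge-O(\iota)$ by bounding each kind of term.

- For $j>0$, the opening value of $\rho^{ij}/u_j$ is $-3$, which minimizes $\psi$ on $[-3,3]$. These terms are at least their opening values.
- For $j\le0$, we have $c_ju_j=1/K$. Each such term is at most $6/K$ below its opening value.
- Each of the levels $0,-1,\dots,-M+1$ contributes $2/K$ to the integral defining $\phi$, and $c_{-M}\le1/(KT)$. Since $z_{t,i}^+\ge-O(\iota T)$, we get $\phi(z_{t,i}^+)\ge-O(\iota/K)$.

Summing over arms and levels proves the bound.

**Combining the two ledgers.** Convexity and (6) let us apply Lemma 3.1 to $U$ with $e=0$. With (11), this yields

$$
\sum_t\lambda_t\le\frac\eta3\sum_t\langle\bar m_t,\bar r_t\rangle+\eta^2n+O(\iota B).
$$

Substitute this into (10) and divide by $\eta$. ∎

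### C.4 Proof of the Upper Bound in Theorem 5.2

We have $\langle x_t,l_t\rangle=\langle q_t,l_t\rangle-\langle m_t,r_t\rangle$. The regret on $Q$ against arm $i$ is therefore

$$
\mathbb E\sum_{t\in Q}\Big(r_{t,i}-\mathbb 1[\kappa_t=3,\ x_t\ge0]\,\langle m_t,r_t\rangle\Big). \tag{12}
$$

Since $P^n=0$, the row sums of $G$ are at most $T$. Consequently $|\hat\rho_{t,i}|\le2KTu_{t,i}$ and $\|m_t\|_1\le KT$ always hold, and $|Y_i|\le KT^2$. By Lemmas C.1 and C.2, deleting the condition $x_t\ge0$ changes (12) by at most $1$.

Given $\mathcal A$, the variable $\kappa_t$ is independent of $m_t$. It equals $3$ with conditional probability $\frac12\mathbb 1[\kappa_t\ne1]$. Hence

$$
\mathbb E\big[\mathbb 1[\kappa_t=3]\langle m_t,r_t\rangle\bigm|\mathcal A\big]=\tfrac13\langle\bar m_t,\bar r_t\rangle .
$$

Also $\mathbb Er_t=\mathbb E\bar r_t$ by (5). Thus (12) is at most $\mathbb EY_i+1$. Lemmas C.1, C.3 and 5.1 bound this by

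$$
O(\iota B/\eta)+\eta n+2=O(\iota^4R).
$$

There are at most $\iota$ parts, and each part with $n\le R$ contributes at most $R$. The total is $O(\iota^5R)$. ∎

## D Technical Details for the Lower Bounds

Here we allow every round to see all of the learner's coins. The *view* of round $t$ consists of these coins and the records of the rounds $s\prec t$. By transitivity, the view can be generated by running only those rounds, in increasing order.

### D.1 Disjoint Sparse Sets

Let $k\le\lceil K/2\rceil$, and let $S_1,S_2,\dots$ attain $\Gamma_k$. Put $\beta_j=|S_j|/(5\Gamma_k)$.

Draw independent signs $\zeta_{j,a}\in\{\pm1\}$ for all sets $j$ and arms $a$. Under $\mathbb P_0$ they are uniform. Under $\mathbb P_i$, the sign $\zeta_{j,i}$ has mean $\beta_j$ and the others remain uniform.

For $t\in S_j$, let $V_t$ be the set of arms not pulled in any round $s\in S_j$ with $s\prec t$. Define

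$$
l_{t,a}=\tfrac12-\tfrac12\,\zeta_{j,a}\,\mathbb 1[a\in V_t].
$$

In all other rounds, every loss is $1/2$. For fixed signs this is an adaptive adversary. It is oblivious when $k=1$, because then $V_t=[K]$.

The view of $t$ determines $A_t$ and $V_t$. Generating it never consults $\zeta_{j,a}$ for $a\in V_t$, so these signs keep their prior law given the view. Under $\mathbb P_i$, the expected regret in round $t$ against arm $i$ is therefore

$$
\frac{\beta_j}2\,\mathbb P_i\big(i\in V_t\setminus\{A_t\}\big).
$$

We always have $|V_t\setminus\{A_t\}|\ge K-k\ge K/3$. Moreover,

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\sum_j\beta_j^2=\frac1{25},
$$

so the total variation distance between $\mathbb P_i$ and $\mathbb P_0$ is less than $1/6$. The average over $i$ of $\mathbb P_i(i\in V_t\setminus\{A_t\})$ is thus at least $1/3-1/6$. Some arm and some fixed choice of signs force regret at least

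$$
\frac1{12}\sum_j\beta_j|S_j|=\frac{\Gamma_k}{60}.
$$

Taking $k=1$ gives $\mathfrak R^{\rm obl}\ge\Gamma_1/60$.

Now take $k=\lceil K/2\rceil$. Every $K$-sparse set splits into two $k$-sparse sets: scan it chronologically and put each round in the part that contains fewer of its predecessors. Hence $\Gamma_K\le\sqrt2\,\Gamma_k$, and $\mathfrak R^{\rm ada}\ge\Gamma_K/85$. This completes the proof of Theorem 4.3. ∎

### D.2 One Sparse Set

Let $k\ge K$, let $S$ be a $k$-sparse set of size $w_k$, and put $\beta=\frac13\sqrt{K/k}$. Losses outside $S$ are zero. Inside $S$ they are independent Bernoulli variables, drawn in advance. Under $\mathbb P_0$ all means are $1/2$. Under $\mathbb P_i$, arm $i$ has mean $(1-\beta)/2$.

Fix $t\in S$, and let $n_i$ count the pulls of arm $i$ among the predecessors of $t$ in $S$. Then $\sum_in_i<k$. By the chain rule, the divergence of the law of the view under $\mathbb P_0$ from its law under $\mathbb P_i$ is

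$$
-\tfrac12\ln(1-\beta^2)\,\mathbb E_0n_i\le\beta^2\,\mathbb E_0n_i .
$$

The inequalities of Pinsker and Jensen give

$$
\frac1K\sum_i\mathbb P_i(A_t=i)\le\frac1K+\sqrt{\frac{\beta^2k}{2K}}\le\frac34 .
$$

Averaged over $i$, each round of $S$ thus has regret at least $\beta/8$. Maximizing over $k$ gives $\mathfrak R^{\rm obl}\ge\Lambda_K/24$.

Together with Appendix D.1, this shows that $\Gamma_1+\Lambda_K\le84\,\mathfrak R^{\rm obl}$, which completes the proof of Theorem 5.2. ∎
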